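# On Planning while Learning with Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Safra and Tennenholtz showed that for a constant number of agents, each with a private goal taken from a list, plans of polynomial depth can be written down and verified in polynomial time. We determine how far this extends for deterministic systems given by a full transition table and goal lists, of total size $N$. Our lower bounds use no unproved assumption, and they apply to every way of representing plans.

For plans of logarithmic depth, verification takes time $N^{k+1\pm o(1)}$ for each fixed number $k\ge2$ of agents, and time $N^{(1\pm o(1))\log N/\log\log N}$ when the number of agents is unrestricted. In the latter case plan existence is therefore not in NP, even if the environment is completely known. Polynomial verification does survive for any number of agents if goal size or plan depth is bounded by a constant.

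When depth is unrestricted, the same two functions give the logarithm of the worst-case depth of a shortest plan. If the environment's behavior may change, the superpolynomial lower bound holds even for certifying success in a fixed positive fraction of the cases.

## 1. Introduction

Imagine that you are writing a field manual for several units that share a territory. Each unit will receive a sealed order, taken from a known list, which names the places where it may end its mission. No unit will see the orders of the others, although its moves may affect them. The manual has to work for every combination of orders. You may think for as long as you like, but in the end you must convince a computer that the manual is correct. Must the computer go through all the combinations?

This is the multi-agent form of *Planning while Learning* (Safra & Tennenholtz, 1994). The main positive result of that work is *off-line tractability*: plans are hard to find, but a successful plan of polynomial depth can be presented and checked in polynomial time. Their Theorem 6.4 proves this for two agents, and a footnote extends it to any constant number. The verifier examines every combination of goals, so the exponent of its running time grows with the number of agents.

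One might hope to do better. If the joint transition table is written out in full, then the input already lists every combination of states and actions. The dynamics are deterministic, and each agent has only a short list of goals. Moreover, the designer need not submit a table. She may submit a program, an invariant, or a proof in any sound formal system.

We show that none of this helps. Let $N$ be the size of the table and lists, and let

$$\lambda(N)=\frac{\log N}{\log\log N}.$$

All logarithms are to base 2. Our main results are the following matching upper and lower bounds on worst-case cost.

| | $k\ge2$ agents, $k$ fixed | any number of agents |
|---|---|---|
| Time to verify a plan of depth at most $\log N$ | $N^{k+1\pm o(1)}$ | $N^{(1\pm o(1))\lambda(N)}$ |
| Nondeterministic space to decide whether any plan succeeds | $N^{k+1\pm o(1)}$ | $N^{(1\pm o(1))\lambda(N)}$ |
| Logarithm of the depth of a shortest successful plan | $N^{k+1\pm o(1)}$ | $N^{(1\pm o(1))\lambda(N)}$ |

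These lower bounds are unconditional, and they hold even when the behavior of the environment never changes.

The obstacle in proving them is that a system of size $N$ has at most $\log N$ bits of memory and receives no random input while it runs. The goals together can hold about $\lambda(N)\log N$ bits, but the transition function cannot read a goal, and the agents may misreport theirs. We choose the goals so that every agent is forced to spell out its own, one symbol at a time. The environment relays this stream to two agents in slightly different versions, without storing it, and compares their responses.

Sections 2 and 3 define the model and the cost of verification. Section 4 proves the upper bounds, and Section 5 the lower bounds. Section 6 treats plans of unrestricted depth and plans that succeed only in a fraction of the cases. Section 7 discusses related work.

## 2. The Basic Framework

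We use the model of Section 6.2 of Safra and Tennenholtz (1994), with $k$ agents.

**Definition 2.1:** A *$k$-agent system* consists of finite sets $Q_1,\dots,Q_k$ of *observable states*, a finite set $\mathcal A$ of *actions*, a finite set $B$ of *behaviors*, and a *transition function*

$$\Gamma:Q_1\times\dots\times Q_k\times B\times\mathcal A^k\to Q_1\times\dots\times Q_k\times B.$$

Each agent $i$ also has a nonempty set $I_i\subseteq Q_i$ of possible initial states and a nonempty set $G_i$ of possible *goals*. A goal is a nonempty subset of $Q_i$. The system is *static* if $\Gamma$ never changes the behavior.

We assume that $|\mathcal A|\ge2$ and $|Q_i|\ge2$. An element of $Q_1\times\dots\times Q_k\times B$ is called a *configuration*.

**Definition 2.2:** A *scenario* consists of an initial behavior in $B$ and, for each agent, an initial state and a goal. A *plan* specifies the next action of each agent as a function of its own goal and its own history of observable states. The plan *succeeds* in a scenario if every agent visits a state of its goal. It is *satisfactory* if it succeeds in all scenarios. A satisfactory plan has *depth* $T$ if these visits always occur within $T$ steps.

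The original definition gives each agent a set of plans, containing a suitable one for each goal. Keeping one plan per goal yields Definition 2.2.

We write $Z=|B|\prod_i|I_i||G_i|$ for the number of scenarios, and $r$ for the largest number of states in a goal.

## 3. A Computational Study

### 3.1 The Representation

Throughout the paper systems are given *explicitly*: $\Gamma$ is a complete table, and initial states and goals are listed element by element. If this takes $N$ bits, then

$$|B|\cdot|\mathcal A|^k\cdot\prod_i|Q_i|\le N,\qquad \sum_i|G_i|\le N,\qquad k\le\log N. \tag{1}$$

We assume $N\ge16$. Explicit systems are *moderate* in the terminology of Safra and Tennenholtz, so our lower bounds also apply to their more general representations.

### 3.2 The Cost of Verification

**Definition 3.1:** An *instance* is a system together with a depth bound $1\le T\le N$. A *verification scheme* for a family of instances is a nondeterministic algorithm that accepts an instance of the family if and only if it has a satisfactory plan of depth $T$. The *cost* of the scheme is its running time. The family is *off-line tractable* if it has a scheme of polynomial cost.

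Any format for plans, with a sound checker that accepts some plan for each solvable instance, gives such a scheme: guess the submission and check it. A lower bound on cost therefore bounds the time to read and check a plan in every format. It does not matter whether we use multitape Turing machines or random access machines, since their nondeterministic running times agree up to polylogarithmic factors (Gurevich & Shelah, 1989).

### 3.3 Basic Tools

We use three known results. Two more are stated in Section 6.2.

1. **Hierarchy.** There is a language $L\in\mathrm{NTIME}(2^n)\setminus\mathrm{NTIME}(2^n/n)$ (Seiferas, Fischer, & Meyer, 1978; Žák, 1983). We fix such an $L$. There is also a language in $\mathrm{NSPACE}(2^n)\setminus\mathrm{NSPACE}(2^n/n)$ (Immerman, 1988).

2. **Short formulas.** From an input of length $n$ one can compute, in time $\mathrm{poly}(n)$, a circuit with $\ell=n+O(\log n)$ inputs that maps $i$ to the $i$th clause of a 3-CNF formula with $2^\ell$ clauses. The formula is satisfiable if and only if the input is in $L$ (see Jahanjou, Miles, & Viola, 2013, Theorem 1).

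3. **Routing.** Let $e_1,\dots,e_m$ be the unit vectors of $\{0,1\}^m$. Every permutation of $\{0,1\}^m$ can be carried out in $2m-1$ stages, with directions $1,2,\dots,m,\dots,2,1$. A stage with direction $j$ exchanges some of the pairs $\{x,x\oplus e_j\}$ (Beneš, 1965).

We also use the reflected Gray code. It orders $\{0,1\}^m$ so that consecutive points differ in one coordinate. The position of a point in this order, and its two neighbors, are computable in time $\mathrm{poly}(m)$.

## 4. Off-Line Tractability

In this section we show that a bound on any one of $k$, $r$ and $T$ suffices for off-line tractability, and that the cost is quasi-polynomial even with no such bound.

**Lemma 4.1:** *Every system satisfies $Z\le N^{1+\min\{k,\,r,\,\lambda(N)\}}$.*

**Proof:** By (1), $|B|\prod_i|I_i|\le N$, so it remains to bound $\prod_i|G_i|$. This product is at most $N^k$. Each goal is the set of entries of an $r$-tuple of states, so the product is also at most $\prod_i|Q_i|^r\le N^r$.

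For the third bound let $t=|Q_i|$. Then

$$\log|G_i|\le\min\{t,\log N\}\le\lambda(N)\log t.$$

The last inequality is immediate for $t\ge\log N$. For integers $2\le t\le\log N$ it holds because $t/\log t$ is increasing from $t=3$ on, and has the same value at 2 and at 4. Summing over $i$ gives $\prod_i|G_i|\le N^{\lambda(N)}$. ∎

The next lemma is the argument of Safra and Tennenholtz, with its cost made explicit.

**Lemma 4.2:** *There is a verification scheme of cost $(N+ZT)\,\mathrm{polylog}\,N$.*

**Proof:** For every scenario, guess $T$ joint actions, simulate them, and check that all goals are visited. For each agent and goal, insert the resulting observation histories into a search tree, and check that equal histories received equal actions. The guesses pass exactly when they are the executions of a satisfactory plan of depth $T$. By Lemma 4.1, all addresses have polylogarithmic length. ∎

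**Lemma 4.3:** *Instances with $T\le\lambda(N)$ have a verification scheme of cost $N^{T+1}\,\mathrm{polylog}\,N$.*

**Proof:** Guess an action for every agent, goal, and sequence of at most $T$ observable states. There are $O(N^{T+1})$ entries.

Call an initial configuration followed by $T$ joint actions a *run*. By (1) there are at most $N^T$ runs. For each run and each agent $i$, compute the set $G_i'$ of goals under which the guessed plan produces the actions of $i$ in the run from its observations in the run. The run is the execution of the plan, from that initial configuration, for exactly the goal combinations in $G_1'\times\dots\times G_k'$. If this product is nonempty, check that each agent $i$ visits each goal in $G_i'$. This takes $N\,\mathrm{polylog}\,N$ time per run. ∎

The three lemmas together give:

**Theorem 4.4:** *There is a verification scheme for all instances, of cost*

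$$N^{1+\min\{k,\ r,\ T,\ \lambda(N)\}}\cdot T\cdot\mathrm{polylog}\,N.$$

For example, if every goal is a single destination, then off-line tractability holds for any number of agents.

## 5. Off-Line Intractability

We first encode $L$ by constraints that are invariant under translations of the Boolean cube. We then show that a very small system can enforce such constraints.

### 5.1 Cube Problems

Let $\Delta=\{0,1\}^3$.

**Definition 5.1:** A *cube problem* of dimension $m$ consists of a set $U$ of *registers* and a set $C$ of *constraints* $(u,v,z,R)$, where $u,v\in U$, $z\in\{0,1\}^m$ and $R\subseteq\Delta^2$. A *solution* is a function $V:\{0,1\}^m\times U\to\Delta$ such that

$$\bigl(V(y,u),\,V(y\oplus z,v)\bigr)\in R$$

for every constraint and every $y$. We call $z$ the *shift* of the constraint.

We always include in $C$ the *trivial constraints* $(u,u,0,=)$, $(u,v,0,\Delta^2)$ and $(u,u,e_j,\Delta^2)$, for all $u,v,j$. Every $V$ satisfies them. The dimension can be increased without affecting solvability, by appending zeros to the shifts.

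Let $\Phi$ be a Boolean circuit that takes a point of $\{0,1\}^m$ and $m+1$ words of equal length. Call an assignment $W$ of words to points *good* if

$$\Phi\bigl(x,W(x),W(x\oplus e_1),\dots,W(x\oplus e_m)\bigr)=1\quad\text{for all }x.$$

**Lemma 5.1:** *From $\Phi$ one can build in polynomial time a cube problem of dimension $m$, with a designated register for each bit of a word, such that the following holds. The assignments spelled by the first bits of the designated registers, over all solutions, are exactly the maps $y\mapsto W(y\oplus x^\circ)$ with $W$ good and $x^\circ\in\{0,1\}^m$.*

**Proof:** Write $\Phi$ with NAND gates. Use one register for each input wire and each gate, and regard the first bit of a register as the value of its wire.

Constraints with shift 0 require that the last two bits of a gate register equal the values of the wires feeding it, that its first bit is their NAND, and that the output has value 1. Constraints with shift $e_j$ equate the inputs for $W(x\oplus e_j)$ with the designated registers at the neighboring point.

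Finally, the input for the $j$th bit of $x$ is required to change its value under the shift $e_j$, and to keep it under every other $e_i$. These constraints hold exactly when, for some fixed $x^\circ$, the inputs for $x$ spell $y\oplus x^\circ$ at every point $y$. The claim follows. ∎

**Lemma 5.2:** *From an input of length $n$ one can build, in time $\mathrm{poly}(n)$, a cube problem of dimension $n+O(\log n)$ that has a solution if and only if the input is in $L$.*

**Proof:** Take the formula of Section 3.3 and let $m=\ell+2$. Write a point as $x=(i,h)$, where $i$ is a clause index and $h\in\{0,1\}^2$. The values $h=00,01,10,11$ stand for the first, second, third and again the first literal of clause $i$.

A *record* is a variable name together with a truth value. The word $W(x)$ holds records $\rho_0(x),\dots,\rho_{2m-1}(x)$ and bits $f_1(x),\dots,f_{2m-1}(x)$. The circuit $\Phi$ makes three checks.

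1. The record $\rho_0(x)$ names the variable of the literal for which $x$ stands. If $h=00$, the records $\rho_0$ at $(i,00)$, $(i,01)$ and $(i,10)$ satisfy clause $i$.
2. For each routing stage $p$, with direction $j$, we have $f_p(x)=f_p(x\oplus e_j)$ and $\rho_p(x)=\rho_{p-1}(x\oplus f_p(x)e_j)$.
3. If $x$ has a successor $x'$ in the Gray code, then $\rho_{2m-1}(x)$ either equals $\rho_{2m-1}(x')$ or has a strictly smaller variable name.

If $W$ is good, then by check 2 the final records are a permutation of the initial ones. By check 3, all records of a variable carry the same truth value. By check 1, these values satisfy the formula. Conversely, a satisfying assignment gives initial records, and routing them into sorted order gives a good $W$. Now apply Lemma 5.1. ∎

### 5.2 From Cube Problems to Systems

We view a point of the cube as a matrix. Row $i$ will be the goal of agent $i$, and an optional row 0 will be part of the behavior. The parameter $\nu$ below records whether row 0 is present.

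**Lemma 5.3:** *Let $k\ge2$, $d,\beta\ge1$, $\nu\in\{0,1\}$ and $q=2^\beta$. For every cube problem of dimension $m=(k+\nu)d\beta$ there is a static $k$-agent system with the following properties.*

1. *Each agent has one initial state and $q^d$ goals, each of $d+1$ states.*
2. *If the cube problem has a solution, there is a satisfactory plan of depth $d+1$. Otherwise there is no satisfactory plan of any depth.*
3. *The size of the system, and the time needed to write it, are at most*

$$\bigl(q^{\nu d+4k+2\nu}(24d)^k+q^d\bigr)\cdot\mathrm{poly}(m,|U|,|C|). \tag{2}$$

**Proof:** Let $\Sigma=\{0,1\}^\beta$. Regard $x\in\{0,1\}^m$ as a matrix over $\Sigma$ with columns $x^1,\dots,x^d$ and rows $1,\dots,k$, together with a row 0 if $\nu=1$.

Split each shift as $z=z_1\oplus z_2$, where $z_1$ agrees with $z$ on row 2 and is zero elsewhere. Then *row $i$ of $z_i$ is zero* for $i=1,2$.

*States and goals.* Each agent starts in a state numbered 0. For $1\le j\le d$, each agent $i\ge3$ has one state numbered $j$. Agents 1 and 2 instead have states $(j,a,u)$ numbered $j$, where $a\in\Sigma^{k+\nu}$ is a column and $u\in U$. Every agent also has the unnumbered *terminal* states $\mathit{ok}$, $\mathit{fail}$, and $[j,\sigma]$ for $1\le j\le d$ and $\sigma\in\Sigma$. Its possible goals are

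$$g_w=\{\mathit{ok},[1,w_1],\dots,[d,w_d]\},\qquad w\in\Sigma^d.$$

*Actions and behaviors.* Let $\mathcal A=\Sigma\times\Delta$. We call the two parts of an action its *announcement* and its *answer*. A behavior consists of a constraint $(u,v,z,R)\in C$, a number $j^*\in\{1,\dots,d+1\}$ and, if $\nu=1$, a word in $\Sigma^d$ that serves as row 0. It is an *audit* if $j^*\le d$, and a *test* otherwise.

*Transitions.* Suppose all agents are in states numbered $j-1$, where $1\le j\le d$. Let $\sigma_1,\dots,\sigma_k$ be their announcements. These form a column $x^j$, together with the $j$th symbol of row 0 if it is present.

- If $j=j^*$, each agent $i$ moves to $[j,\sigma_i]$.
- Otherwise agent 1 moves to $(j,\,x^j\oplus z_1^j,\,u)$, agent 2 moves to $(j,\,x^j\oplus z_2^j,\,v)$, and the other agents move to their states numbered $j$.

If all agents are in states numbered $d$, they all move to $\mathit{ok}$ if the answers of agents 1 and 2 form a pair in $R$, and to $\mathit{fail}$ otherwise. In every other configuration $\Gamma$ changes nothing.

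*A solution gives a plan.* Let $V$ be a solution. An agent with goal $g_w$ announces $w_j$ at step $j$, so every audit ends in success. In a test, let $x$ be the matrix formed by the columns $x^j$. Agent 1 observes $y=x\oplus z_1$ and $u$, and answers $V(y,u)$. Agent 2 observes $x\oplus z_2=y\oplus z$ and $v$, and answers $V(y\oplus z,v)$. All agents reach $\mathit{ok}$.

*A plan gives a solution.* Fix a satisfactory plan. We first show that in every test an agent with goal $g_w$ announces $w$. Compare the test with the scenario that differs from it only in having $j^*=j$. All histories agree before step $j$, so the announcements at step $j$ agree. In the audit, an announcement other than $w_j$ would leave the agent outside its goal forever.

Next, for $i=1,2$, $y\in\{0,1\}^m$ and $u\in U$, let $V_i(y,u)$ be the answer that the plan prescribes to agent $i$ when its goal is given by row $i$ of $y$ and its history is

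$$0,\ (1,y^1,u),\ \dots,\ (d,y^d,u).$$

Take any constraint $(u,v,z,R)$ and any $y$, and let $x=y\oplus z_1$. Consider the test of this constraint in which the goals, and row 0 if present, are the rows of $x$. Since the announcements are truthful, agent 1 observes $y$ and agent 2 observes $y\oplus z$. Row $i$ of $z_i$ is zero, so for each of these two agents its own row of the observed matrix is its actual goal. Their answers are therefore $V_1(y,u)$ and $V_2(y\oplus z,v)$. The plan succeeds, and hence

$$\bigl(V_1(y,u),\,V_2(y\oplus z,v)\bigr)\in R.$$

The constraints $(u,u,0,=)$ give $V_1=V_2$, and this function is a solution.

*Size.* We have $|B|=|C|(d+1)q^{\nu d}$ and $|\mathcal A|=8q$. Each agent $i\ge3$ has at most $3dq$ states, and agents 1 and 2 have at most $3dq\cdot|U|q^{k+\nu}$ each. The table therefore has at most

$$|C||U|^2(d+1)\,q^{\nu d+4k+2\nu}(24d)^k$$

rows. There are $kq^d$ goals. Each row and each goal can be written in polynomial time. ∎

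### 5.3 The Lower Bounds

**Theorem 5.4:** *Let $\varepsilon>0$. The following statements hold even for static systems.*

1. *For every fixed $k\ge2$, instances with $k$ agents and $T\le\log N$ have no verification scheme of cost $O(N^{k+1-\varepsilon})$.*
2. *Instances with any number of agents and $T\le\log N$ have no verification scheme of cost $O(N^{(1-\varepsilon)\lambda(N)})$.*
3. *For every fixed integer $\mu\ge6$, instances with $k,r,T\le\mu$ have no verification scheme of cost $O(N^{(\mu-2)/4})$.*

**Proof:** We may assume $\varepsilon<1$. Given an input of length $n$, build the cube problem of Lemma 5.2, of dimension $m_0=n+O(\log n)$. Increase its dimension as needed, apply Lemma 5.3, and run the supposed scheme with $T=d+1$. Note that $T\le\log N$, since $N\ge k2^d$. We show in each case that this accepts $L$ in nondeterministic time $2^{(1-\Omega(1))n}$, contrary to the choice of $L$.

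For part 1, take $\beta=\nu=1$ and $d=\lceil m_0/(k+1)\rceil$. Then (2) is $2^{n/(k+1)}\mathrm{poly}(n)$. The total time is $2^{(1-\varepsilon/(k+1))n}\mathrm{poly}(n)$.

For part 2, take $\beta=1$, $\nu=0$ and $k=\lceil d/\log d\rceil$, where $d\ge2$ is least such that $kd\ge m_0$. Then $d^2/\log d=(1+o(1))n$. Since $4k+k\log(24d)=(1+o(1))d$, the bound (2) is $2^{(1+o(1))d}=2^{o(n)}$. As $N\ge2^d$, we get $\log N=(1+o(1))d$, and so

$$N^{\lambda(N)}=2^{(1+o(1))d^2/\log d}=2^{(1+o(1))n}.$$

The total time is $2^{(1-\varepsilon+o(1))n}$.

For part 3, take $k=\mu$, $d=\mu-1$, $\nu=0$ and $\beta=\lceil m_0/(\mu(\mu-1))\rceil$. Then $r=T=\mu$, and (2) is $2^{4n/(\mu-1)}\mathrm{poly}(n)$. Since $\mu\ge6$, the total time is $2^{n(\mu-2)/(\mu-1)}\mathrm{poly}(n)$. ∎

Parts 1 and 2 match Theorem 4.4. Part 3 shows that its exponent has the right order of growth in $\min\{k,r,T\}$, which gives a classification.

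**Corollary 5.5:** *Consider all instances in which $k$, $r$ and $T$ are at most three given nondecreasing functions of $N$. This family is off-line tractable if and only if at least one of the functions is bounded.*

**Proof:** If one is bounded, use Theorem 4.4. Otherwise, for every $\mu$, the family contains all sufficiently large instances of Theorem 5.4(3). ∎

Uncertainty about the environment accounts for only one unit of the exponent.

**Corollary 5.6:** *Consider instances with a single behavior, a single initial state per agent, and $T\le2\log N$. The lower bound of Theorem 5.4(2) holds for them. For each fixed number $k\ge3$ of agents, they have a scheme of cost $N^k\,\mathrm{polylog}\,N$, and none of cost $O(N^{k-\varepsilon})$ for any $\varepsilon>0$.*

**Proof:** The upper bound follows from Lemma 4.2, since now $Z\le N^k$.

For the lower bounds, take the systems used in parts 1 and 2 of the theorem, and replace $B$ by an additional agent. Its states form a complete binary tree of height $\lceil\log|B|\rceil$, whose leaves are labeled so that every behavior occurs. It starts at the root, chooses a child at each step, and stays at the leaf it reaches. Its possible goals are the single leaves. The other agents are held in their initial states during the descent, and afterwards move according to the behavior at the leaf.

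A satisfactory plan must bring the new agent to the leaf that is its goal, and the others observe nothing of the descent. So the new system has a satisfactory plan exactly when the old one does. The depth grows by the height of the tree, which is at most $\log N$, and the bound (2) still holds. Part 1 with $k-1$ agents gives the exponent $k$. ∎

## 6. Extending the Framework

So far plans had bounded depth and had to succeed in every scenario. We now remove each requirement in turn.

### 6.1 Plans of Unrestricted Depth

A single agent in a static system never needs more than $|B||Q_1|\le N$ steps (Safra & Tennenholtz, 1994, Lemma 4.1). We determine what replaces this bound. Let $\mathrm{Len}_k(N)$ be the largest depth of a shortest satisfactory plan, over all $k$-agent systems of size at most $N$ that have one. Let $\mathrm{Len}(N)=\max_k\mathrm{Len}_k(N)$.

**Lemma 6.1:** *If a satisfactory plan exists, then there is one of depth at most $2^{Z\,\mathrm{polylog}\,N}$. Its existence can be decided in nondeterministic space $Z\,\mathrm{polylog}\,N$.*

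**Proof:** Run a plan in all scenarios at once. A *situation* records, for every scenario, the current configuration and the set of agents that have visited their goals. It also records, for every agent, the partition of the scenarios according to that agent's goal and history. This takes $O(Z(\log N+k\log Z))=Z\,\mathrm{polylog}\,N$ bits.

A step of a plan amounts to choosing an action for each agent and each class of its partition. This choice determines the next situation, in which the partitions are refined by the new observations. Satisfactory plans thus correspond to walks from the initial situation to one where all goals have been visited. A shortest walk repeats no situation, and a walk can be guessed one step at a time. ∎

**Lemma 6.2:** *Let $k,d,\nu,m$ be as in Lemma 5.3, with $\beta=1$. Fix a nondeterministic one-tape Turing machine, and suppose that on a given input of length at most $m$ it stays within $2^m$ cells. One can build a static $k$-agent system that, for every $\tau\ge1$, has a satisfactory plan of depth $d+\tau$ if and only if the machine can accept within $\tau-1$ moves. The size and construction time are at most $\bigl(2^{\nu d}O(d)^k+2^d\bigr)\mathrm{poly}(m)$.*

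**Proof:** Lay the tape along the Gray code, and let halting configurations repeat themselves. The *description* of a cell is its symbol, together with the machine's state and a legal next transition if the cell is scanned. Whether a new description is a legal update then depends only on the old descriptions of the cell and its two neighbors.

Let $W(x)$ consist of two words $\mathit{old}(x)$, $\mathit{new}(x)$ and a bit $\mathit{halt}(x)$. The circuit $\Phi$ requires that $\mathit{new}(x)=(1,x,a)$ for a description $a$, and makes three further checks.

- If $\mathit{old}(x)$ is all zero, then $a$ describes cell $x$ at the start of the computation.
- Otherwise $\mathit{old}(x)$ has the form $(1,x,a')$, and $a$ is a legal update.
- The bit $\mathit{halt}(x)$ is 0 exactly when $a$ contains a non-accepting state.

Apply Lemma 5.1. For each bit position in these two words, add a *link register* whose first two bits are constrained to equal the bits of $\mathit{old}$ and $\mathit{new}$ in that position.

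Now take the system of Lemma 5.3 and turn its last step into a repeatable *round*. Actions get an additional *stop* bit. The states of agent 1 get an additional bit, initially 0, that records the second bit of its answer in the previous round. A round sends all agents to $\mathit{fail}$ in any of these cases:

- The answers violate $R$, or the stop bits of agents 1 and 2 differ.
- The register $u$ is a link register, and the first bit of agent 1's answer differs from the recorded bit.
- Both agents stop, $u$ is the register of $\mathit{halt}$, and the first bit of agent 1's answer is 0.

Otherwise, if both stop, all agents move to $\mathit{ok}$. If neither stops, only the recorded bit is updated. These changes multiply the number of rows of the table by at most $2^{k+1}$.

Given an accepting computation with $\tau-1$ moves, the agents announce truthfully, answer in successive rounds by the solutions that describe its successive configurations, and stop in round $\tau$. This plan is satisfactory.

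Conversely, fix a satisfactory plan. The audits force truthful announcements as before. Consider a round before which no test has ended. The recorded bits depend only on agent 1's own earlier answers, so the action of each of agents 1 and 2 is still a function of the matrix and register it observed. As in Lemma 5.3, the answers in this round form a solution of the cube problem.

The stop bits must agree across every constraint. The trivial constraints connect all pairs $(y,u)$, for both agents. Hence all tests stop in this round or none does.

The link registers force $\mathit{old}$ to be zero in the first round, and to equal the preceding round's $\mathit{new}$ afterwards. Because these words contain the address $x$, the translation $x^\circ$ of Lemma 5.1 is the same in all rounds. The rounds therefore describe a computation of the machine. In the round where the agents stop, $\mathit{halt}$ is 1 everywhere, so the computation has accepted. ∎

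**Theorem 6.3:** *For every fixed $k\ge2$,*

$$\log\mathrm{Len}_k(N)=N^{k+1\pm o(1)},\qquad\text{and}\qquad\log\mathrm{Len}(N)=N^{(1\pm o(1))\lambda(N)}.$$

*The existence of a satisfactory plan can be decided in nondeterministic space $N^{k+1+o(1)}$ for $k$ agents, and $N^{(1+o(1))\lambda(N)}$ in general. For no $\varepsilon>0$ can it be decided in nondeterministic space $O(N^{k+1-\varepsilon})$ or $O(N^{(1-\varepsilon)\lambda(N)})$, respectively. The lower bounds hold for static systems.*

**Proof:** The upper bounds follow from Lemmas 4.1 and 6.1.

For the lower bounds use Lemma 6.2, with $\nu=1$ when $k$ is fixed, and with $\nu=0$ and $k=\lceil d/\log d\rceil$ otherwise. In both cases the system has size $2^{(1+o(1))d}$, so it fits within size $N$ for some $d=(1-o(1))\log N$. Then $2^m$ is $N^{k+1-o(1)}$ in the first case and $N^{(1-o(1))\lambda(N)}$ in the second.

A machine that counts in binary between two end markers makes at least $2^{2^m-2}$ moves before it accepts. This gives the bounds on depth. For the bounds on space, use a machine for a language in $\mathrm{NSPACE}(2^n)\setminus\mathrm{NSPACE}(2^n/n)$, with the least $d$ for which $m\ge n$. Either of the excluded algorithms would accept this language in space $2^{(1-\Omega(1))n}$. ∎

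### 6.2 Success in a Fraction of the Scenarios

Safra and Tennenholtz also mention plans that succeed in most cases rather than all. We show that with many agents this does not make verification cheaper, even if the required fraction is a small constant. The construction uses behaviors that change during execution.

We need two more known results. Both hold for every constant $\eta>0$, and their constants may depend on $\eta$.

4. **Short probabilistically checkable proofs.** The language $L$ has a nonadaptive verifier that runs in time $\mathrm{poly}(n)$, tosses $(1+o(1))n$ coins, and reads a constant number of bits of a proof. For inputs in $L$ some proof is always accepted. For other inputs every proof is accepted with probability at most $\eta$ (Ben-Sasson, Goldreich, Harsha, Sudan, & Vadhan, 2005; Mie, 2009). The error is brought down to $\eta$ by the standard expander walk, with $O(1)$ additional coins.

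5. **Codes.** There are a constant $h$ and $\mathbb F_2$-linear maps $E:\{0,1\}^d\to(\{0,1\}^h)^{d'}$, computable in polynomial time and with $d'=O(d)$, such that the images of distinct words agree in at most $\eta d'$ positions (Alon, Bruck, Naor, Naor, & Roth, 1992).

By a *game* we mean the following. Random coins determine one question for each player. Each player answers one bit, knowing only its own question. The coins and the answers determine a verdict.

**Lemma 6.4:** *For every $\eta>0$, each input of length $n$ has a game with a constant number of players and $(1+o(1))n$ coins, whose questions and verdict are computable in time $\mathrm{poly}(n)$. If the input is in $L$, the players can always win. Otherwise they win with probability at most $2\eta$.*

**Proof:** Let the verifier read $c$ positions. By repeating queries we may take $c$ to be a power of 2. Choose $D$ with $c2^{-D}\le\eta$, and use $D$ groups of $c$ players. In each group, deal out the $c$ positions by an independent random cyclic shift. Accept if the $D$ answers to each query agree and the verifier accepts them. For an input in $L$, the players win by answering from a correct proof.

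Otherwise, fix their strategies, and let $\pi$ be the proof given by the majority answer of all players at each position. Fix verifier coins on which $\pi$ is rejected. The players can then win only if, for some query, all $D$ recipients disagree with $\pi$. For a given query, let $p_a$ be the fraction of group $a$ that disagrees with $\pi$ on it. The mean of the $p_a$ is at most $1/2$, so $\prod_a p_a\le2^{-D}$. The winning probability is thus at most $\eta+c2^{-D}\le2\eta$. ∎

Say that a nondeterministic algorithm is *$\delta$-sound* if it accepts only systems in which some plan succeeds in more than a fraction $\delta$ of the scenarios.

**Theorem 6.5:** *For every $0<\delta<1$ there is a constant $K$ such that the following holds for all $\varepsilon>0$. No $\delta$-sound algorithm running in time $O(N^{(1-\varepsilon)\lambda(N)})$ accepts all systems that have a satisfactory plan of depth $(\log N)^K$. For systems with a fixed number $k\ge K+2$ of agents, the same is true of time $O(N^{k-K-\varepsilon})$.*

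**Proof:** Take the game of Lemma 6.4 with $\eta=\delta/3$. Let $\kappa d$ be at least its number of coins, with $\kappa$ and $d$ chosen below, and ignore the surplus coins.

Write the game as a NAND circuit with $M=\mathrm{poly}(n)$ wires, in the following order: the $\kappa d$ coins, the gates that compute the questions, the answers, and the gates that compute the verdict. Each bit of each question has its own gate, and the last wire is the verdict.

The agents are $\kappa$ *sources*, each owning $d$ coins, a *referee*, and the players. Each agent has one initial state. Actions are pairs of bits. The system takes one step per wire, and the step number is kept in the referee's state.

- At a coin or an answer, its owner announces the value of the wire, and the referee observes it.
- At a gate, the referee announces two *claims*, which are supposed to be the values of the wires feeding the gate. The value of the gate is defined as the NAND of the claims.
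- A player observes the values of its own question gates, and a blank at all other steps. The sources stay in a single waiting state.

The environment cannot store the wires, so it checks them by fingerprints. Choose a prime $P$ with $2M/\eta\le P=O(M)$. A behavior consists of fixed seeds $\alpha\in\{1,\dots,d'\}$ and $\xi\in\mathbb F_P$, and of accumulators $\theta\in\mathbb F_P$ and $\theta_1,\dots,\theta_\kappa\in\{0,1\}^h$. The first step treats all accumulators as zero.

Let $x_i$ be the word announced by source $i$. Number the claims $a_1,a_2,\dots$, of which there are at most $2M$, and let $b_j$ be the value of the wire to which claim $a_j$ refers. The environment accumulates

$$\theta_i=E(x_i)_\alpha,\qquad\theta=\sum_j\xi^j(a_j-b_j).$$

Both expressions are linear in the wire values and the claims. The contribution of a step therefore depends only on the step number, the seeds and the joint action, and it can be written into $\Gamma$.

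At the last step, if the final value of $\theta$ is 0 and the verdict is 1, then the referee and the players move to $\mathit{ok}$, and source $i$ moves to $[\alpha,\theta_i]$. Otherwise all agents move to $\mathit{fail}$. These states are absorbing. The referee and the players have the single goal $\{\mathit{ok}\}$. Each source has the possible goals

$$g_w=\{[\alpha,E(w)_\alpha]:1\le\alpha\le d'\},\qquad w\in\{0,1\}^d.$$

If the input is in $L$, then truthful announcements, correct claims and winning answers make a satisfactory plan of depth $M$.

Suppose it is not, and fix any plan. No observation before the end depends on the behavior, so the goals determine all the actions. Each combination of goals falls under one of three cases.

1. Some source with goal $g_w$ announces a word other than $w$. It then reaches its goal for at most a fraction $\eta$ of the seeds $\alpha$.
2. Some claim is wrong. Then $\theta$ is a nonzero polynomial in $\xi$ of degree at most $2M$, and it vanishes for at most a fraction $\eta$ of the seeds $\xi$.
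3. Neither happens. Then the circuit is evaluated correctly, with the goals as coins, and the plan can succeed only if the players win the game.

Each player's answer is a fixed function of its question, so the players win the game on at most a fraction $2\eta$ of all coin strings. The plan therefore succeeds in at most a fraction $\eta+2\eta=\delta$ of the scenarios. Hence an algorithm as in the statement, applied to this system, accepts exactly when the input is in $L$, provided that $M\le(\log N)^K$.

A source has $O(d)$ states, a player has $O(1)$ states, and the referee has $O(M)$. Also $|B|=d'P^22^{h\kappa}$. The size and construction time are thus at most $\bigl(O(d)^\kappa+2^d\bigr)\mathrm{poly}(n)$, and $N\ge2^d$.

For the first statement take $\kappa=\lceil d/\log d\rceil$. For the second, let $\kappa$ be $k$ minus the number of agents that are not sources. In both cases choose the least $d$ that supplies enough coins. Then $\kappa d=(1+o(1))n$ and $\log N=(1+o(1))d$, so $\log N\ge\sqrt n$ for large $n$. We can therefore choose $K$, depending only on $\delta$, so that $M\le(\log N)^K$ for large $n$ and at most $K$ agents are not sources. The calculations in Theorem 5.4 now show that either algorithm would accept $L$ in time $2^{(1-\Omega(1))n}$. ∎

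## 7. Related Work

The model, the notion of off-line tractability and the argument of Lemma 4.2 are due to Safra and Tennenholtz (1994). Tennenholtz (1997) extended their positive result to plans in which deviations are detected, again for a constant number of agents. Deterministic partially observable planning for one agent was studied by Littman (1996) and Bonet (2009), and Lemma 6.1 adapts the idea, used there, of following all initial states at once. You et al. (2025) introduce a decentralized version of that model and give practical algorithms for it. We know of no earlier bound showing that the exponent of verification must grow with the number of agents in explicit deterministic systems.

The closest lower bounds concern richer models. Team games with private information were studied by Peterson and Reif (1979). Finite-horizon decentralized POMDPs are NEXP-complete with two agents (Bernstein, Givan, Immerman, & Zilberstein, 2002). They remain hard to approximate (Rabinovich, Goldman, & Rosenschein, 2003), and their qualitative version is equally hard (Brafman, Shani, & Zilberstein, 2013). These results also exclude polynomial verification, but their environments can produce exponentially many outcomes. They do not transfer by polynomial reductions to our problem, which by Theorem 4.4 and the time hierarchy is not NEXP-hard. In multi-agent path planning with crashes, checking a given plan is coNP-complete (Okumura & Tixeuil, 2022). That result concerns one format of plans and gives a conditional lower bound.

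Unconditional polynomial lower bounds obtained from hierarchy theorems go back at least to the work of Adachi, Iwata, and Kasai (1984) on pebble games. Papadimitriou and Yannakakis (1996) showed that explicit inputs can place natural problems at a quasi-polynomial level. The problems in those two papers lie in P and in NP, respectively. Ours lies provably outside NP.

Several of our ingredients are borrowed. Forcing two isolated parties to answer by one function is the basic device of multi-prover proofs (Fortnow, Rompel, & Sipser, 1994). Checking consistency by sorting and routing follows Gurevich and Shelah (1989) and Polishchuk and Spielman (1994). Checking a streamed computation by a secret fingerprint follows Lipton (1990) and Condon (1993). Our contribution is the use of private goals as the source of the questions, in a way that loses nothing in the leading term of the exponent.

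## 8. Conclusions

For explicit systems, the off-line tractability theorem extends to any number of agents when goal size or depth is bounded by a constant, and it fails once all three parameters may grow. For plans of logarithmic depth, the worst-case cost of checking every scenario cannot be substantially improved by any representation of plans. That cost is $N^{k+1\pm o(1)}$ for a fixed number $k\ge2$ of agents and $N^{(1\pm o(1))\log N/\log\log N}$ in general.

Three questions remain. We determined the exponent as a function of goal size and depth only up to a constant factor. We did not show that the factor $T$ in Theorem 4.4 is needed for deep plans. Finally, our bounds concern the total time to read and check a plan, and they leave open whether much shorter descriptions exist at the price of slower checking.
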